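# Slow Rates and Spurious Valleys in Two-Stage Regression for Controlled Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage regression estimates a well-conditioned discrete predictive state model to accuracy $N^{-1/2}$ from $N$ trajectories. One might expect the learned filter to have excess squared prediction error $1/N$, at least after refinement by backpropagation. We prove three obstructions, using systems with at most four hidden states.

The first two concern trajectories of length between $3\log N$ and $N^{o(1)}$. Every estimator based on counts of windows of length $o(\log N)$ has worst-case excess error at least $N^{-1/2-o(1)}$, although maximum likelihood attains $N^{-1+o(1)}$. If the policy changes at test time, the same lower bound holds for all estimators. Two-stage regression matches both lower bounds in the exponent.

Third, for each $\gamma\in(0,1/4)$ we give a fixed system and a trajectory length $\Theta(\log N)$ for which unregularized two-stage regression starts in a spurious valley of the unregularized refinement loss, with probability tending to one. Gradient flow, and every descent with small steps, then keeps an excess error of at least $N^{-1/2-\gamma}$. Models that fit the data as well as the true one have error at most $N^{-1+\gamma}$.

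## 1 Introduction

| Estimators | Test policy | Best worst-case excess error | Lower bound |
|---|---|---|---|
| All | Training policy | at most $N^{-1}$ (known) | |
| Moments of windows of length $o(\log N)$ | Training policy | $N^{-1/2}$ | Theorem 4 |
| All | Arbitrary | $N^{-1/2}$ | Theorem 5 |

*Table 1: Rates for regular systems (Definition 1) of fixed size, with a small fixed $\sigma$, up to factors $N^{o(1)}$. The trajectory length satisfies $3\log N\le T\le N^{o(1)}$.*

Hefny, Downey and Gordon (2018) learn a controlled system in two phases. A moment method, two-stage regression, produces a consistent estimate. Because moment methods are statistically inefficient, backpropagation through time is then used to reduce the squared prediction error. Their guarantee covers the parameter error of the first phase. It leaves open how much that phase loses in prediction, and how much the second can recover.

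The usual picture from parametric statistics is that moments lose a constant factor, which local optimization regains. We show that the loss can be nearly $\sqrt N$, and that local optimization can fail to regain it.

The cause is the division in Bayes' rule. A run of ordinary observations can reduce the posterior probability of a hidden state to about $N^{-1/2}$. If that state then reveals itself, the filter divides by a number no larger than its own parameter error. The result is a constant prediction error on an event of probability nearly $N^{-1/2}$. This happens in rapidly mixing systems whose conditioning does not deteriorate with $N$.

Our contributions are the following.

1. We show that short-window counts lack the information needed to avoid this error, however they are processed (Section 4.2).
2. We show that under a change of policy the full data lack it too (Section 4.3).
3. We construct a fixed system on which unregularized two-stage regression almost always gives one denominator the wrong sign. No descent with small steps can correct it (Section 5).

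## 2 Related Work

Hsu, Kakade and Zhang (2012) proved an $N^{-1/2}$ bound on the $\ell_1$ error of spectral estimates of sequence probabilities. Their separate guarantee for conditional predictions assumes that all entries of the observation operators are bounded below. Our examples have zero entries. They show that the slow prediction rate implied by the $\ell_1$ bound has the correct exponent.

Fast rates for likelihood and compression methods are known (Liu et al. 2023; Han, Jiang and Wu 2024). For the parameters of two-state hidden Markov models, low-order moments already give minimax rates (Abraham, Naulet and Gassiat 2021). Theorem 4 shows that filtering is different.

Sharan et al. (2018) prove lower bounds for predictors with a short memory. We restrict only the training statistics, and allow the predictor to use the whole past. Recent exponential lower bounds for off-policy evaluation use history-dependent logging (Jajoo 2026; Luo et al. 2026). Our logging policy is uniform and memoryless.

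Gradient refinement of spectral estimates was studied by Jiang, Kulesza and Singh (2016) and Downey, Hefny and Gordon (2017). Negative probability estimates are a familiar practical problem (Zhao and Poupart 2014). The closest theorem we know is positive: Mattila et al. (2017) show that one Newton step on the likelihood makes a moment estimate efficient, when the transition matrix is positive and the observation matrix is known, positive and of full rank. We know of no earlier result that places a $\sqrt N$-consistent spectral estimate of such a system in a valley with a worse rate.

The term *spurious valley* follows Venturi, Bandeira and Bruna (2019). Our proofs use Le Cam's two-point method, and the extraction of a Bernoulli part from a lattice variable (McDonald 1979).

## 3 Formulation

### 3.1 Model Definition

The action set $\mathcal A$ and observation set $\mathcal O$ are finite. A *letter* is a pair $z=(a,o)$. A system with $S$ hidden states has nonnegative matrices $A_z$. The entry $A_{(a,o)}[j,i]$ is the probability of emitting $o$ and moving to state $j$, given state $i$ and action $a$.

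The data are $N$ independent trajectories of length $T\ge3$. Actions are independent and uniform, and the initial distribution $\mu_0$ is stationary for this blind policy.

For a word $h=z_1\cdots z_t$, write
$$A_h=A_{z_t}\cdots A_{z_1},\qquad p(h)=\mathbf 1^\top A_h\mu_0 .$$
We call $h$ *possible* if $p(h)>0$. Its belief is then $\mu(h)=A_h\mu_0/p(h)$.

For a policy $\pi$, let $\pi(h)$ be the product of its action probabilities along $h$. The *risk* of a predictor $f$ is its excess squared prediction error over one trajectory:
$$R_\pi(f)=\sum_{|h|<T}\sum_a\pi(h)\,\pi(a\mid h)\,p(h)\,\big\|f(h,a)-p(\cdot\mid h,a)\big\|_2^2 .$$
We write $R$ when $\pi$ is the training policy.

Let $M[z',z]$ be the training probability of consecutive letters $zz'$, and $M_z[z'',z']$ that of $z'zz''$. Define $E[z,i]=(\mathbf 1^\top A_z)_i/|\mathcal A|$, and let $\Pi$ have columns $A_z\mu_0/|\mathcal A|$. Then
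$$M=E\Pi,\qquad |\mathcal A|\,M_z=EA_z\Pi .$$

**Definition 1.** A system with $S$ states is *$\sigma$-regular* if the $S$-th singular value of $M$ is at least $\sigma>0$.

A regular system is a predictive state controlled model in the sense of Hefny et al. (2018), with indicator features and windows of length one. Its predictive state is $q(h)=E\mu(h)$. The slices of its system map are $B_z^*=EA_zE^+$. Histories of one letter form a sufficient history set.

### 3.2 Two-Stage Regression and Baseline Guarantees

Let $\hat M$ and $\hat M_z$ be the empirical tables, pooled over all triples of consecutive letters. Let $\hat q$ be the empirical law of the first letter. With indicator features, the first regression stage normalizes the columns of these tables. A weighted second stage gives
$$\hat B_z=|\mathcal A|\,\hat M_z[\hat M]_S^+,\qquad \hat p(h)=\mathbf 1^\top\hat B_h\hat q, \tag{1}$$
where $[\cdot]_S$ is the best rank-$S$ approximation. If there are exactly $S$ letters and $\hat M$ is invertible, the weights make no difference.

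The following bounds use the standard arguments cited in Section 2. We include them for comparison.

**Proposition 2.** *Fix $S$, $\mathcal A$, $\mathcal O$ and $\sigma$. There is a constant $C$ such that, on every $\sigma$-regular system, each of the following holds with probability at least $0.9$.*

*(a) Predict by projecting $(\hat p(h(a,o))/\hat p(h))_o$ onto the simplex, and uniformly if $\hat p(h)=0$. Then $R_\pi\le CT^2/\sqrt N$ for all policies $\pi$.*

*(b) Maximum likelihood over a finite grid of systems has $R\le CT\log(NT)/N$.*

## 4 Limits on Learning a Controlled Model

### 4.1 A Two-State System

There are two actions, *wait* and *probe*, and two observations. Name the letters
$$x=(\text{wait},0),\quad \bar x=(\text{wait},1),\quad r=(\text{probe},0),\quad y=(\text{probe},1).$$
Let $u=(1/2,1/2)^\top$. For $0\le\rho\le3/4$ and $0\le\theta\le1/8$, the system $G(\rho,\theta)$ is
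$$A_x=\begin{pmatrix}1&0\\0&\rho\end{pmatrix},\quad A_{\bar x}=u\,(0,\ 1-\rho),\quad A_r=u\,(1-\theta,\ \tfrac12),\quad A_y=\begin{pmatrix}\theta&1/4\\0&1/4\end{pmatrix}.$$
All these systems are $\sigma$-regular for one absolute constant $\sigma$ (Appendix A).

After $rx^\ell$, the odds of state 2 are $\rho^\ell$. To interpret a subsequent $y$, the filter must know whether $\theta$ is $0$ or $\rho^\ell$.

### 4.2 Moment Methods

**Definition 3.** An *$L$-window estimator* receives, for each position $t$ and each word $v$ of length $L$, the number of trajectories containing $v$ at position $t$. It may randomize and may output any predictor.

This class contains two-stage regression with arbitrary features and regularizers, provided each example spans at most $L$ letters and trajectory identities are not used. It also contains the usual spectral, tensor and composite likelihood methods on such windows.

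**Theorem 4.** *Let $1\le L\le\ell\le\min\{T-3,\,1+\log N\}$ be integers. There are $\rho$ and $\theta$ such that every $L$-window estimator has*
$$R\ \ge\ e^{-C\ell}\,T^{-4}\,N^{-\ell/(2\ell-L)}$$
*with probability at least $1/4$ on one of $G(\rho,0)$ and $G(\rho,\theta)$. The constant $C$ is absolute.*

For fixed $T\ge L+4$, taking $\ell=T-3$ already gives a rate polynomially slower than $1/N$. For $L\le\log N$ and $T\ge\sqrt{L\log N}+4$, taking $\ell=\lceil\sqrt{L\log N}\rceil$ gives
$$R\ge T^{-4}N^{-1/2}e^{-C'\sqrt{L\log N}} .$$
This matches the exponent of Proposition 2(a) when $L=o(\log N)$ and $T=N^{o(1)}$.

### 4.3 Changing the Policy

Predictive states are conditioned on actions so that the model can be used under a new policy. For that purpose, no method improves on the exponent of two-stage regression.

**Theorem 5.** *Suppose $T\ge2\log(NT)+19$. There are $\theta$ and a deterministic blind policy $\pi$ such that every estimator has*
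$$R_\pi\ge c/\sqrt{NT}$$
*with probability at least $1/4$ on one of $G(3/4,0)$ and $G(3/4,\theta)$. The estimator may know $\pi$ and use all the data. The constant $c>0$ is absolute.*

## 5 Limits on Refinement by Local Optimization

Backpropagation uses whole trajectories, so Theorem 4 does not apply to it. We now show that it can fail even with a single action, where the policy cannot change.

### 5.1 The Refinement Problem

With four observations and indicator features, the unregularized filter of Hefny et al. (2018) has the form
$$v(ho)=\frac{B_ov(h)}{c_o^\top v(h)},\qquad f_W(h)=Uv(h),\qquad v(h)\in\mathbb R^4 .$$
We allow all of $W=(v(\emptyset),(B_o,c_o)_o,U)$ to be trained. The loss is
$$\mathcal L(W)=\frac1N\sum_{i=1}^N\sum_{t=1}^T\big\|f_W(o^i_{1:t-1})-e_{o^i_t}\big\|_2^2 .$$
It is infinite if a required denominator vanishes.

Two-stage regression without a ridge penalty supplies the starting point $\hat W$. It has $B_o=\hat M_o\hat M^{-1}$, $c_o=e_o$, $U=I$ and $v(\emptyset)=\hat q$. Let $W^*$ be its population version.

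Many parameter values describe the same filter. We therefore measure steps by
$$d(W,W')=\max\big\{\|f_W(h)-f_{W'}(h)\|_2:\ h\text{ possible},\ |h|\le9\big\}.$$
In a fixed neighborhood of $W^*$, this is at most a constant times $\|W-W'\|$.

### 5.2 A Four-State System

The observations are $x,y,r,s$. Put $\kappa=10^{-6}$, $u=(1,0,1,1)^\top/3$ and $u'=(1,1,0,0)^\top/2$. The system $H(\rho)$ is
$$A_x=\kappa\begin{pmatrix}0&1&0&0\\1&0&0&0\\0&0&\rho&0\\0&0&0&\rho\end{pmatrix},\qquad A_y=\frac1{24}\begin{pmatrix}0&0&4&1\\0&0&0&0\\0&0&1&10\\0&0&1&1\end{pmatrix},$$
$$A_r=u\,(1-\kappa,\ 0,\ \tfrac34-\kappa\rho,\ \tfrac12-\kappa\rho),\qquad A_s=u'\,(0,\ 1-\kappa,\ 0,\ 0).$$
It is $\sigma$-regular for all $\rho\le\rho_0$, where $\sigma$ and $\rho_0$ are positive absolute constants (Appendix A).

States 1 and 2 are *quiet*: they never emit $y$. States 3 and 4 are *loud*. The design has two features.

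First, $sy$ and $sxy$ never occur. This forces the estimation errors at the two quiet states to cancel to first order, so one of them is negative. Since $x$ swaps these states, either the long even runs or the long odd runs end in a negative denominator.

Second, the histories $rx^jy$ and $ryx^jy$ have nearly proportional denominators but different numerators. The denominators must pass through zero almost together, and the numerators cannot both vanish there.

### 5.3 A Spurious Valley

**Theorem 6.** *Fix $0<\gamma<1/4$ and $0<\rho\le\min\{\rho_0,\kappa^{1/\gamma}\}$. Let $\ell$ be the least integer with $\rho^\ell\le N^{-1/2}(\log N)^{-3}$, and let $T=\ell+5$. On the system $H(\rho)$, the following hold with probability tending to one as $N\to\infty$.*

*(a) Every $W$ with $\mathcal L(W)\le\mathcal L(W^*)$ has $R(f_W)\le N^{-1+\gamma}$.*

*(b) Let $W_0=\hat W,W_1,W_2,\dots$ be any sequence with*
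$$\mathcal L(W_i)\le\mathcal L(\hat W),\qquad d(W_i,W_{i+1})\le N^{-1/2-\gamma}\qquad\text{for all }i.$$
*Then $R(f_{W_i})\ge N^{-1/2-\gamma}$ for all $i$.*

Subdividing a path shows that (b) covers every continuous path on which the loss stays at or below its initial value. In particular, it covers gradient flow. The steps may be chosen with knowledge of the true system, and their number is unlimited.

The step bound is nearly the largest possible. The proof gives $d(\hat W,W^*)=N^{-1/2}\cdot O(\log N)$, so one step of that length could reach the truth.

## 6 Conclusion

The inefficiency of two-stage regression can change the rate of prediction. Under the training policy, the slow worst-case rate is shared by all short-window methods. Under a change of policy, it is shared by all methods. Consistency of the initial estimate also does not place it in a good valley of the refinement loss.

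Theorem 6 is asymptotic, and we have not optimized its constants. It does not cover long steps, increases in loss above the initial value, larger state dimensions, or regularization of the regression or filter. Whether one of these gives a general escape remains open.

## References

- Abraham, K.; Naulet, Z.; and Gassiat, E. 2021. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936.
- Downey, C.; Hefny, A.; and Gordon, G. 2017. Practical learning of predictive state representations. arXiv:1702.04121.
- Han, Y.; Jiang, T.; and Wu, Y. 2024. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.
- Hefny, A.; Downey, C.; and Gordon, G. 2018. An efficient, expressive and local minima-free method for learning controlled dynamical systems. *AAAI*. arXiv:1702.03537.
- Hsu, D.; Kakade, S.; and Zhang, T. 2012. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* 78(5).
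- Jajoo, P. 2026. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Jiang, N.; Kulesza, A.; and Singh, S. 2016. Improving predictive state representations via gradient descent. *AAAI*.
- Liu, Q.; Netrapalli, P.; Szepesvári, C.; and Jin, C. 2023. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. arXiv:2209.14997.
- Luo, Y., et al. 2026. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.
- Mattila, R.; Rojas, C.; Krishnamurthy, V.; and Wahlberg, B. 2017. Asymptotically efficient identification of known-sensor hidden Markov models. arXiv:1702.00155.
- McDonald, D. 1979. On local limit theorem for integer-valued random variables. *Theory Probab. Appl.* 24.
- Sharan, V.; Kakade, S.; Liang, P.; and Valiant, G. 2018. Prediction with a short memory. arXiv:1612.02526.
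- Venturi, L.; Bandeira, A.; and Bruna, J. 2019. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20.
- Wedin, P.-Å. 1973. Perturbation theory for pseudo-inverses. *BIT* 13.
- Zhao, H., and Poupart, P. 2014. A sober look at spectral learning. arXiv:1406.4631.

## A Regularity of the Examples

**The system $G(\rho,\theta)$.** Under the training policy, the chain moves from 1 to 2 with probability $(1-\theta)/4$, and from 2 to 1 with probability $(2-\rho)/4$. The stationary odds of state 1 are therefore
$$\frac{\mu_0[1]}{\mu_0[2]}=\frac{2-\rho}{1-\theta}. \tag{2}$$
In particular $\mu_0[2]\ge1/4$, and $\mu_0[2]$ is 1-Lipschitz in $\theta$.

The columns of $E$ are distinct probability vectors, since only state 2 can produce $\bar x$. The columns of $\Pi$ indexed by $x$ and $r$ are not parallel, by (2). Thus $M$ has rank two throughout a compact parameter set. Continuity gives a uniform $\sigma$.

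**The system $H(\rho)$.** By continuity it suffices to take $\rho=0$, where the hidden chain is irreducible.

Suppose $Ev=0$. Rows $s$ and $x$ give $v_1=v_2=0$. The sum of the rows gives $v_3+v_4=0$, and row $y$ gives $v_3+2v_4=0$. Hence $E$ is invertible.

Stationarity gives $\mu_0[2]=2\kappa\mu_0[1]/(1+\kappa)\ne\mu_0[1]$. So columns $x$ and $s$ of $\Pi$ span the quiet plane. The loud parts of columns $r$ and $y$ are proportional to $(1,1)$ and $(\mu_0[3]+10\mu_0[4],\ \mu_0[3]+\mu_0[4])$, which are independent. Hence $\Pi$ is invertible.

## B Proofs of Theorems

For Theorems 4 and 5, we first show that no predictor suits both systems. We then bound the information available for telling them apart. For Theorem 6, we bound the initial risk, find a negative denominator, and show that its sign cannot change. The baseline bounds are proved last.

**Lemma B.1.** *Let $\theta=\rho^\ell>0$ and $T\ge\ell+3$. Suppose a blind policy $\pi$ begins with probe, then $\ell$ waits, then probe and wait, with probability $b$. Suppose the input of an estimator has laws at total variation distance at most $1/2$ under $G(\rho,0)$ and $G(\rho,\theta)$. Then on one of these systems, $R_\pi\ge b\theta/5000$ with probability at least $1/4$.*

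*Proof.* Let $w=rx^\ell y$. The vector $A_yA_x^\ell u$ equals $\theta(1,1)^\top/8$ in the first system and $\theta(5,1)^\top/8$ in the second. Since $p(r)\ge1/2$, both have $p(w)\ge\theta/8$.

After $w$, their probabilities of observing 1 on waiting differ by $(1-\rho)/3\ge1/12$. Every predictor therefore has risk at least $b\theta/(8\cdot24^2)$ on one of the systems. So the two events on which the output has risk below $b\theta/5000$ are disjoint. Their probabilities under the respective systems sum to at most $3/2$. ∎

### B.1 Proof of Theorem 4

Let $P_\theta$ be the law of a training trajectory from $G(\rho,\theta)$. Let $c(\tau)$ be the indicator vector of the pairs (position, window) in a trajectory $\tau$. The estimator sees $\sum_i c(\tau_i)$. Put $\beta=\frac14(\rho/1024)^L$.

**Lemma B.2.** *Let $X$ be the sum of the vectors $c(\tau_i)$ of $N-1$ independent trajectories, each drawn from $P_0$ or $P_\theta$. For any fixed trajectories $\tau,\tau'$,*
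$$\mathrm{TV}\big(X+c(\tau),\,X+c(\tau')\big)\le\frac{4T}{\sqrt{2\beta N}} .$$

*Proof.* All intervals below are intersected with $[1,T]$. Let $\tau^I$ equal $\tau$ on $I$ and $r$ elsewhere, and put $\Delta_I=c(\tau^I)-c(r^T)$. Changing position $t$ affects only the windows that contain it. Writing the letters of $\tau$ from left to right therefore gives
$$c(\tau)-c(r^T)=\sum_{t=1}^T\big(\Delta_{(t-L,t]}-\Delta_{(t-L,t-1]}\big).$$
The same holds for $\tau'$. By translation invariance and the triangle inequality, it suffices to show that $\mathrm{TV}(X,X+\Delta_I)\le(2\beta N)^{-1/2}$ when $|I|\le L$ and $\Delta_I\ne0$.

Enlarge $I$ by $L$ positions on each side to obtain $J$. Pair every trajectory that equals $r$ throughout $J$ with the trajectory obtained by writing $\tau$ on $I$. The pairs are disjoint, and within each pair the count vectors differ by $\Delta_I$.

We bound both probabilities in a pair by requiring hidden state 2 after every step in $J$. We use three facts:

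- The initial state is 2 with probability at least $1/4$.
- From either state, the letter $r$ and a move to state 2 have probability at least $1/8$.
- From state 2, any given letter and a return to state 2 have probability at least $\rho/16$.

Each member of a pair thus has probability at least $\beta$ times the probability of the common prefix, times that of the common suffix from state 2. Summing over prefixes and suffixes, the smaller probabilities in the pairs total at least $\beta$.

Each trajectory can therefore be generated so that, with probability $2\beta$, one draws a pair and selects a member by a fair coin. Given everything except these coins,
$$X=\text{constant}+\Delta_I\cdot\mathrm{Bin}(n,\tfrac12),\qquad n\sim\mathrm{Bin}(N-1,2\beta).$$
The distance between $\mathrm{Bin}(n,\frac12)$ and its unit shift is its largest atom, which is at most $(n+1)^{-1/2}$. Finally, $\mathbb E(n+1)^{-1}\le(2\beta N)^{-1}$, and Jensen's inequality applies. ∎

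*Proof of Theorem 4.* Coupling the initial states and then each step gives $\mathrm{TV}(P_0,P_\theta)\le(T+1)\theta\le2T\theta$. Replace the $N$ trajectories one at a time, using this coupling and Lemma B.2. The laws of the total counts are then at distance at most
$$N\cdot2T\theta\cdot\frac{4T}{\sqrt{2\beta N}}=8\sqrt2\,T^2\theta\sqrt N\,(1024/\rho)^{L/2}. \tag{3}$$

Choose $\rho$ and $\theta$ by
$$\rho^{\ell-L/2}=\frac{32^{-L}}{24T^2\sqrt N},\qquad\theta=\rho^\ell .$$
Then $\theta\le1/24$, and $\ell\le1+\log N$ implies $\rho\le e^{-1/2}<3/4$. The bound (3) equals $\sqrt2/3<1/2$. Since $\ell/(\ell-L/2)\le2$,
$$\theta\ge\Big(\frac{32^{-L}}{24T^2}\Big)^2N^{-\ell/(2\ell-L)} .$$
Apply Lemma B.1 with $b=2^{-\ell-3}$. ∎

### B.2 Proof of Theorem 5

Take $\rho=3/4$. Given a history, let $g$ and $g'$ be the odds of state 1 under parameters $0$ and $\theta$. They evolve as follows:

- The letter $x$ multiplies both by $4/3$.
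- The letters $\bar x$ and $r$ set both to 1.
- The letter $y$ sends $(g,g')$ to $(1,\ 1+4\theta g')$.

Together with (2), this gives $1\le g\le g'$. Under $P_0$, the next letter is $x$ with probability at most $1/2$, and $y$ with probability at most $1/(4g)$.

Put $\Phi=g'^2/g$ and $\Psi=(g'/g-1)^2$. Their next values satisfy
$$\mathbb E_0[\Phi_{\rm next}\mid h]\le(\tfrac23+8\theta^2)\Phi+2,\qquad \mathbb E_0[\Psi_{\rm next}\mid h]\le\tfrac12\Psi+4\theta^2\Phi .$$
Since $\theta\le1/8$, induction from (2) gives $\mathbb E_0\Phi\le10$ and $\mathbb E_0\Psi\le80\theta^2$ at all times.

Let $k=1/(1+g')$. For either action, let $\alpha$ and $\alpha'$ be the probabilities of observing 1 under the two systems. Then $k/4\le\alpha'\le1/2$ and $|\alpha-\alpha'|\le k\sqrt\Psi+\theta$. Using $g'\le\Phi$, the one-step Kullback–Leibler divergence is at most
$$\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le16\big(\Psi+\theta^2(1+\Phi)\big).$$
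The chain rule gives $\mathrm{KL}(P_0^{\otimes N}\|P_\theta^{\otimes N})\le1456\,NT\theta^2$.

Let $\ell$ be the least integer with $\theta=(3/4)^\ell\le1/(60\sqrt{NT})$. Then $\theta\ge1/(80\sqrt{NT})$, and the assumption on $T$ gives $T\ge\ell+3$. By Pinsker's inequality the data laws are at distance at most $1/2$. Apply Lemma B.1 to a deterministic policy with $b=1$. ∎

### B.3 Proof of Theorem 6

Here $\lesssim$ and $\tilde O$ hide powers of $\log N$ and constants depending on $\rho$. Random bounds hold with probability tending to one. Sums and uniform bounds range over possible words of length less than $T$, of which there are at most $4^T$. We abbreviate $R(f_W)$ to $R(W)$.

Our choices give $T=\Theta(\log N)$ and
$$\rho^{-T}\lesssim\sqrt N,\qquad\kappa^{-T}\lesssim N^{\gamma/2}\le N^{1/8}. \tag{4}$$
Nonzero entries of $A_x$ are at least $\kappa\rho$, and those of the other matrices are at least $1/24$. A possible word of length at most $T$ with $n$ occurrences of $x$ therefore satisfies
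$$p(h)\gtrsim24^{-T}(\kappa\rho)^n\gtrsim(\kappa/24)^TN^{-1/2}. \tag{5}$$

We use the Berry–Esseen theorem in the following form. A standardized sum of $N$ independent copies of a centered variable $Y$ with variance $\varsigma^2>0$ is within Kolmogorov distance $\max|Y|/(\varsigma\sqrt N)$ of a standard Gaussian. If $Y$ is a function of one trajectory, then $\varsigma^2\ge p_{\min}\max|Y|^2$, where $p_{\min}$ is the least positive trajectory probability. By (4) and (5), the distance is at most
$$(Np_{\min})^{-1/2}=o(4^{-T}). \tag{6}$$

**Lemma B.3.** *Simultaneously for all $W,W'$ with $\mathcal L(W)\le\mathcal L(W')<\infty$,*
$$R(W)\le16R(W')+\tilde O(4^T/N).$$

*Proof.* Let $F(h)$ be the fraction of trajectories beginning with $h$. By Chebyshev's inequality, (4), (5) and a union bound, $p(h)/2\le F(h)\le2p(h)$ for all $h$.

Let $\bar f(h)$ be the empirical law of the next observation. For some $\mathcal L_0$ independent of $W$,
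$$\mathcal L(W)=\mathcal L_0+\sum_hF(h)\|f_W(h)-\bar f(h)\|_2^2 .$$
The variable $Z=\sum_hF(h)\|\bar f(h)-q(h)\|_2^2$ has mean at most $4^T/N$, so $Z\lesssim4^T/N$. The claim follows from
$$R(W)\le4(\mathcal L(W)-\mathcal L_0)+4Z,\qquad\mathcal L(W')-\mathcal L_0\le4R(W')+2Z.\qquad∎$$

Taking $W'=W^*$ proves part (a).

In the next two lemmas, write $\hat A_o=E^{-1}\hat B_oE$ and $\hat\mu(h)=E^{-1}f_{\hat W}(h)$. The empirical tables have error $O(N^{-1/2}\log N)$ by Chebyshev's inequality. Their means do not depend on $N$, and (1) is smooth near those means. Each parameter error is therefore $O(N^{-1/2}\log N)$, and equals a linear function of the table errors plus $\tilde O(1/N)$.

**Lemma B.4.** *$\mathcal L(\hat W)$ is finite, and $R(\hat W)\lesssim\eta:=(2400\kappa)^TN^{-1/2}$.*

*Proof.* Since $\mathbf 1^\top\hat M_o=e_o^\top\hat M$, we have $\mathbf 1^\top\hat B_o=e_o^\top$. Thus $\hat\mu(h)=\hat A_h\hat\mu(\emptyset)/\hat p(h)$ as long as the denominators are nonzero.

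We have $\|A_x\|_1=\kappa$ and $\|A_o\|_1\le1$ for every $o$. Expanding the product gives, for a word with $n$ occurrences of $x$,
$$\|\hat A_h\hat\mu(\emptyset)-A_h\mu_0\|_1\lesssim\kappa^nN^{-1/2},\qquad\hat p(h)=p(h)+Y_h+\tilde O(1/N).$$
Here $Y_h$ is the sample average of a fixed centered function of one trajectory.

A centered Gaussian density is at most $1/|t|$ at $t$. By (6),
$$\Pr\big(|p(h)+Y_h|\le2\cdot5^{-T}p(h)\big)\le8\cdot5^{-T}+o(4^{-T}).$$
This also holds if $Y_h$ has variance zero. By (4) and (5), the remainder $\tilde O(1/N)$ is less than $5^{-T}p(h)$. A union bound now gives $|\hat p(h)|\ge5^{-T}p(h)$ for all $h$.

Consequently $\|\hat\mu(h)-\mu(h)\|\lesssim5^T\kappa^n/(\sqrt N\,p(h))$. Using (5) and $\rho\le\kappa$,
$$R(\hat W)\lesssim\sum_h\frac{25^T\kappa^{2n}}{Np(h)}\lesssim\frac{(4\cdot25\cdot24)^T(\kappa/\rho)^T}{N}\lesssim\eta.\qquad∎$$

Let $b=A_y^\top\mathbf 1=(0,0,\frac14,\frac12)^\top$ be the vector of probabilities of emitting $y$.

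**Lemma B.5.** *One of the two numbers $b^\top\hat A_x^j\hat\mu(r)$, for $j\in\{\ell,\ell+1\}$, is negative.*

*Proof.* The true system has $b^\top A_x=\kappa\rho\,b^\top$. Put $\xi^\top=b^\top\hat A_x-\kappa\rho\,b^\top$, so that $\|\xi\|\lesssim N^{-1/2}$. Define the centered statistics
$$\zeta_o=\hat M_x[y,o]-\kappa\rho\,\hat M[y,o].$$
Equation (1) gives $\xi^\top E^{-1}\hat M=\zeta^\top$. Hence $\xi^\top\Pi=\zeta^\top+\tilde O(1/N)$.

The words $sxy$ and $sy$ are impossible, so $\zeta_s=0$. Column $s$ of $\Pi$ is a positive multiple of $u'$. Therefore
$$\xi_1+\xi_2=\tilde O(1/N). \tag{7}$$

We next show that $\xi_1$ is not too small. Let $g=\Pi^{-1}e_1$, so that $\xi_1=g^\top\zeta+\tilde O(1/N)$. Since $e_1$ is not parallel to $u'$, we have $(g_x,g_y,g_r)\ne0$. The statistic $(T-2)g^\top\zeta$ is the sample average of
$$Y=\sum_{t=2}^{T-1}g_{o_{t-1}}\big(\mathbb 1\{o_to_{t+1}=xy\}-\kappa\rho\,\mathbb 1\{o_t=y\}\big).$$

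The observation $r$ resets the state. Given $o_5=r$, the variable $Y$ is thus a function of $o_{1:5}$ plus an independent function of the rest. For each $o\in\{x,y,r\}$, the beginnings $(r,o,x,y,r)$ and $(r,o,r,r,r)$ are possible, and their contributions differ by $g_o-\kappa\rho g_x$. These three differences cannot all vanish. Hence $\operatorname{Var}Y$ is bounded below independently of $N$. By (6),
$$|\xi_1|\ge N^{-1/2}(\log N)^{-2}. \tag{8}$$

Finally, telescoping gives
$$b^\top\hat A_x^j\hat\mu(r)=(\kappa\rho)^jb^\top\hat\mu(r)+\sum_{i=0}^{j-1}(\kappa\rho)^i\,\xi^\top\hat A_x^{j-1-i}\hat\mu(r).$$
For even $n\le T$,
$$\kappa^{-n}\hat A_x^n\hat\mu(r)=\tfrac13\big(e_1+\rho^n(e_3+e_4)\big)+\tilde O(N^{-1/2}).$$
For odd $n$, replace $e_1$ by $e_2$. Substituting and using (7),
$$\kappa^{1-j}\,b^\top\hat A_x^j\hat\mu(r)=(-1)^{j-1}\frac{\xi_1}{3(1+\rho)}+O(\rho^\ell)+\tilde O(1/N).$$
By (8) and the choice of $\ell$, the first term dominates. Its sign alternates with $j$. ∎

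Let $\Omega=\{W:\mathcal L(W)\le\mathcal L(\hat W)\}$ and $\delta=\sqrt\eta\le N^{-1/4}$. Lemmas B.3 and B.4 give, uniformly on $\Omega$,
$$R(W)\lesssim\delta^2,\qquad d(W,W^*)\lesssim\delta. \tag{9}$$
The second bound holds because the finitely many words defining $d$ have fixed positive probabilities.

**Lemma B.6.** *Every $W\in\Omega$ can be put in a normal form, without changing its predictions, in which $U=E$ and*
$$(B_o,c_o)=(A_o,A_o^\top\mathbf 1)+\tilde O(\delta)\qquad\text{for }o\in\{x,y\}.$$
*For $W,W'\in\Omega$, these pairs differ by $O(d(W,W'))$.*

*Proof.* Let $\mathcal H=\{ry^ix^j:0\le i\le2,\ 0\le j\le5\}$. The loud parts of the beliefs $\mu(ry^i)$ are proportional to
$$\nu_0=(0,0,1,1)^\top,\quad\nu_1=(0,0,11,2)^\top,\quad\nu_2=(0,0,31,13)^\top .$$
Their quiet parts are positive multiples of $e_1$. The beliefs on $\mathcal H$ therefore include three pairwise nonparallel vectors in each of the six planes $\operatorname{span}(e_1,\nu_i)$ and $\operatorname{span}(e_2,\nu_i)$. In particular, they span $\mathbb R^4$.

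By (9), the predictions $Uv(h)$ on $\mathcal H$ also span $\mathbb R^4$, so $U$ is invertible. Change the state coordinates by $E^{-1}U$. Then $v(h)=E^{-1}f_W(h)$.

For $o\in\{x,y\}$, the pair $(B_o,c_o)$ is a nonzero solution of the linear system
$$Bv(h)=(c^\top v(h))\,v(ho),\qquad h\in\mathcal H. \tag{10}$$
We claim that when $v=\mu$, every solution is a multiple of $n^*=(A_o,A_o^\top\mathbf 1)$.

- If $o=x$, each belief on $\mathcal H$ is an eigenvector of $A_x^{-1}B$. This matrix is therefore scalar on each of the six planes. The planes are linked by shared vectors, so the scalars agree.
- If $o=y$, then $B$ maps both planes with index $i$ into the line through $A_y\nu_i$. These three lines are distinct, so $Be_1=Be_2=0$. Also $B\nu_i=\lambda_iA_y\nu_i$ for some scalars $\lambda_i$. The vector $\nu_2$ is a combination of $\nu_0$ and $\nu_1$ with nonzero coefficients, so the $\lambda_i$ agree.

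In both cases $B=\lambda A_o$, and (10) then forces $c=\lambda A_o^\top\mathbf 1$. This proves the claim.

Let $K_W$ be the coefficient matrix of (10). By (9) and the claim, $K_W$ is uniformly bounded below on the orthogonal complement of $n^*$. Its null vector $n_W=(B_o,c_o)$ is thus not orthogonal to $n^*$. Rescale it so that $n_W-n^*\perp n^*$, which does not change the filter. Now
$$K_W(n_W-n_{W'})=(K_{W'}-K_W)\,n_{W'},\qquad\|K_W-K_{W'}\|=O(d(W,W')).$$
Taking $W'=W^*$ gives the first assertion. Taking $W'\in\Omega$ then gives the second. ∎

For $W\in\Omega$ in normal form and $j\in\{\ell,\ell+1\}$, define the rescaled denominator
$$m_j(W)=(\kappa\rho)^{-j}\,c_y^\top B_x^jv(r).$$
Its value for the true system is $1/4$.

**Lemma B.7.** *Uniformly on $\Omega$, $|m_j(W)|\gtrsim49^{-T}$. If $m_j(W)<0$, then $R(W)\gtrsim\kappa^TN^{-1/2}$.*

*Proof.* Let $w=rx^jy$ and $w'=ryx^jy$. Both have probability of order $(\kappa\rho)^j\gtrsim\kappa^TN^{-1/2}$. By (9),
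$$\|v(w)\|,\ \|v(w')\|\lesssim2400^{T/2}\le49^T. \tag{11}$$

Direct calculation gives $\mu(ry)=(5,0,11,2)^\top/18$ and
$$z^*:=\mu(r)-\tfrac65\mu(ry)=\tfrac15(0,0,-2,1)^\top,\qquad b^\top z^*=0,$$
$$D:=A_yz^*=\tfrac1{120}(-7,0,8,-1)^\top,\qquad\mu(w)-\mu(w')=4D.$$
Put $z=v(r)-\frac65v(ry)$, so that $z=z^*+\tilde O(\delta)$.

The matrix $A_x$ has eigenvalues $\pm\kappa$ on the quiet plane and equals $\kappa\rho I$ on the loud plane. Let $P$ be the spectral projector of $B_x$ for the eigenvalues near $\pm\kappa$. The gap is fixed, so the resolvent formula puts $P$ within $\tilde O(\delta)$ of the coordinate projector onto the quiet plane. It follows that
$$Pz,\qquad B_yP,\qquad c_y^\top P,\qquad(B_x-\kappa\rho I)(I-P)$$
are all $\tilde O(\delta)$. Since $T\delta$ is polynomially small,
$$B_x^j(I-P)z=(\kappa\rho)^j\big(z^*+\tilde O(\delta)\big),\qquad B_yB_x^jPz=(B_yP)B_x^j(Pz)=\tilde O(\kappa^j\delta^2).$$
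The last bound also holds with $c_y^\top$ in place of $B_y$.

Set $m'_j=\frac65(\kappa\rho)^{-j}c_y^\top B_x^jv(ry)$ and $\varepsilon=\delta+\delta^2\sqrt N$. The filter update is unchanged by rescaling its input. Hence
$$m_jv(w)-m'_jv(w')=(\kappa\rho)^{-j}B_yB_x^jz=D+\tilde O(\varepsilon),$$
$$m_j-m'_j=(\kappa\rho)^{-j}c_y^\top B_x^jz=\tilde O(\varepsilon).$$
We have $49^T\varepsilon\le49^TN^{-1/4}+(49\cdot2400\kappa)^T$. This is polynomially small in $N$, by (4) and $49\cdot2400\kappa<1$. With (11), we obtain
$$m_j\big(v(w)-v(w')\big)=D+o(1). \tag{12}$$
Equations (11) and (12) give $|m_j|\gtrsim49^{-T}$.

If $m_j<0$, then (12) gives $\langle v(w)-v(w'),D\rangle<0$. The true value is $4\|D\|_2^2$. So the state error at $w$ or $w'$ is at least $2\|D\|_2$. Since $E$ is invertible, the prediction error there is at least a positive constant. Multiplying its square by the probability of the word proves the claim. ∎

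*Proof of Theorem 6(b).* The normal form of $\hat W$ rescales $\hat A_x$ and $b$ by factors $1+o(1)$. Lemma B.5 therefore gives an index $j$ with $m_j(\hat W)<0$.

By Lemma B.6 and telescoping of $B_x^j$, all $W,W'\in\Omega$ satisfy
$$|m_j(W)-m_j(W')|\lesssim\rho^{-j}d(W,W')\lesssim\sqrt N\,d(W,W').$$
One step thus changes $m_j$ by $\tilde O(N^{-\gamma})$. Lemma B.7 and (4) give $|m_j|\gtrsim N^{-\gamma/2}$ throughout $\Omega$. For large $N$, no step can change the sign of $m_j$.

Lemma B.7 and (4) now give $R(W_i)\gtrsim N^{-1/2-\gamma/2}$, uniformly in $i$. This exceeds $N^{-1/2-\gamma}$ for large $N$. ∎

### B.4 Proof of Proposition 2

**(a)** The risk is at most $2T$, so we may assume $T\le c\sqrt N$ for a small constant $c$. With probability at least $0.9$, all empirical tables have error $O(N^{-1/2})$. For matrices of equal rank, Wedin (1973) shows that
$$\|X^+-Y^+\|_2\le2\|X^+\|_2\|Y^+\|_2\|X-Y\|_2 .$$
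Thus the $\ell_1$ errors of $\hat q$ and $\hat B_z$ are at most some $\epsilon=O(N^{-1/2})$.

For every policy, $\sum_{|h|=t}\pi(h)\mathbf 1^\top A_h\mathbf 1=S$. For nonempty $h$ we have $B_h^*=EA_hE^+$, and $\|E^+\|_2\le1/\sigma$. Hence $\sum_{|h|=t}\pi(h)\|B_h^*\|_1\le K$ for a constant $K$.

Expand $\hat B_h$ according to the positions of its error factors, and sum over letters from last to first. The terms with $j$ errors total at most $\binom tj(|\mathcal O|\epsilon)^jK^{j+1}$. Writing $\Delta=|\hat p-p|$, we get $\sum_{|h|=t}\pi(h)\Delta(h)=O(T\epsilon)$.

For each $h$ and $a$,
$$p(h)\,\|f(h,a)-p(\cdot\mid h,a)\|_2^2\le4\Delta(h)+4\sum_o\Delta(h(a,o)).$$
If $\Delta(h)\ge p(h)/2$, this holds because the squared error is at most 2. Otherwise the error is at most $2(\Delta(h)+\sum_o\Delta(h(a,o)))/p(h)$, and also at most $\sqrt2$. Summing proves (a).

**(b)** Round the initial probabilities and matrix entries up to multiples of $1/(NTS|\mathcal O|)$, then renormalize. The resulting models form a set $\mathcal G$ with $\log|\mathcal G|=O(\log NT)$. One member gives every trajectory at least $e^{-2/N}$ times its true probability. The maximizer therefore has likelihood ratio at least $e^{-2}$ against the truth.

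Let $H^2=\sum_\tau(\sqrt{P(\tau)}-\sqrt{Q(\tau)})^2$, where $P$ is the true trajectory law and $Q\in\mathcal G$. The square root of the likelihood ratio of $Q$ has mean at most $e^{-NH^2/2}$. By Markov's inequality and a union bound, the maximizer has $H^2=O(\log(NT)/N)$ with probability at least $0.9$.

At each time, the triangle inequality bounds the expected squared Hellinger distance between the conditional laws by $4H^2$. Squared Euclidean distance is at most four times squared Hellinger distance. Hence $R\le16TH^2$. ∎
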